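# The Privacy Cost of Sharpness-Aware Federated Regression: Exponent 2d/(d+1) for a Randomly Stopped Shared Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** DP²-FedSAM trains $d$ shared parameters by sharpness-aware minimization (SAM) with radius $q$ and keeps a personal head on each of $N$ clients. Its noise multiplier $\sigma$ is calibrated by composition, so $\sigma^2$ grows linearly with the number of rounds $T$. For plain gradient steps on well-conditioned problems, this growth disappears when only one model is published. We determine how much of that saving survives SAM.

We study well-conditioned linear regression with personal intercepts, full participation, one local step, $q\le1$, constant $\epsilon$, and $T,1/\delta$ polynomial in $N$. For every fixed $d$, if training stops at a hidden geometric time with mean $T$, the least noise giving client-level $(\epsilon,\delta)$-privacy is

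$$\sigma^2=\tilde\Theta\big(\min\{T,\ (1+qN)^{2d/(d+1)}\}\big).$$

The lower bound also holds for the ordinary last iterate and for all $d\le\log N$. For constant $q$, composition can therefore be tight, up to logarithms, for nearly $N^2$ rounds. A matching upper bound for deterministic stopping remains open.

## 1 Introduction

In federated learning (FL), clients fit a common model while keeping their data. Client-level differential privacy (DP) is usually obtained by clipping each update and adding Gaussian noise. To reduce the resulting loss of accuracy, Zhang, Guo and Gong [1] proposed DP²-FedSAM, which shares only part of the model and trains that part with SAM [2]. They argue that SAM costs no privacy and that sharing fewer parameters reduces leakage.

Their privacy guarantee [1, Theorem 2] cannot measure either effect. Under full participation it asks for

$$\sigma^2\ge 7T\big(\epsilon+2\log(1/\delta)\big)/\epsilon^2, \tag{1}$$

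which involves neither the SAM radius $q$ nor the shared dimension $d$. The bound protects all intermediate models. The standard way to improve such a bound substantially is to protect only the published model. For plain gradient steps, this replaces $T$ by $\min\{T,N\}$ on bounded smooth convex problems, and by $\tilde O(1)$ on well-conditioned strongly convex ones [3]–[6].

In this paper, we show how far that route can improve (1). Both $q$ and $d$ turn out to matter, already for linear regression. Under the assumptions of Section 4, our contributions are as follows.

- **A lower bound.** For $d\le\log N$, we construct regression data on which the last iterate needs $\sigma^2=\tilde\Omega(\min\{T,(qN)^{2d/(d+1)}\})$. With $q=0$, polylogarithmic noise suffices on the same class.
- **The exact constant.** Suppose that the learning rate times $q$ is at least the clipping threshold, and that $T$ is below $N^{2d/(d+1)}$ by a polylogarithmic factor. Then, as $\delta\to0$, the last iterate needs asymptotically as much noise as the whole trajectory.
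- **A matching upper bound.** For fixed $d$ and hidden geometric stopping, the lower bound is tight up to logarithms. The argument also covers arbitrary losses on a bounded domain when clients are stateless.

Section 2 gives preliminaries and Section 3 explains the ideas. Section 4 contains the results, Section 5 discusses related work, and Section 6 concludes.

## 2 Preliminaries

| Notation | Definition |
|---|---|
| $N,\ T$ | Numbers of clients and rounds |
| $\phi\in\mathbb R^d,\ h_i$ | Shared parameters and head of client $i$ |
| $\eta,\ q,\ C$ | Shared learning rate, SAM radius, clipping threshold |
| $\sigma$ | Noise multiplier |
| $\nu=\sigma C/N$ | Noise per round and coordinate |
| $\Lambda$ | $\log N$ (natural logarithm) |

### 2.1 DP²-FedSAM

We consider Algorithm 2 of [1] with full participation, exact gradients and one local step per block. Client $i$ first takes a gradient step on its head. It then forms

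$$V_i=\operatorname{clip}_C\big(\eta\nabla_\phi F_i(\phi+p_i,h_i)\big),\qquad p_i=q\frac{\nabla_\phi F_i(\phi,h_i)}{\|\nabla_\phi F_i(\phi,h_i)\|},$$

with $p_i=0$ if the gradient vanishes. Starting from $\phi^0=0$, aggregation gives

$$\phi^{t+1}=\phi^t-\frac1N\sum_iV_i+\xi^t,\qquad \xi^t\sim\mathcal N(0,\nu^2I_d). \tag{2}$$

### 2.2 Differential Privacy

Two datasets are *neighbors* if one is obtained from the other by deleting a client's data. That client's update becomes zero, while the divisor $N$ and the total noise are unchanged.

Two laws $P,P'$ are $(\epsilon,\delta)$-*close* if $P(E)\le e^\epsilon P'(E)+\delta$ for every event $E$, and symmetrically. A release is $(\epsilon,\delta)$-DP on a class of datasets if its laws are close for all neighbors in the class.

**Lemma 1 (Gaussian composition [7]).** *The first $T$ iterates of (2) are jointly $(\epsilon,\delta)$-DP if $\sigma^2\ge2T(\epsilon+\log(1/\delta))/\epsilon^2$.*

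**Lemma 2 (Entrywise perturbation [8], [9]).** *If the entries of two positive $M\times M$ stochastic matrices agree within factors $e^{\pm\theta}$, their stationary probabilities agree within factors $e^{\pm2M\theta}$.*

Indeed, the Markov chain tree theorem writes each stationary probability as a ratio of two polynomials in the entries, each of degree $M-1$ with nonnegative coefficients.

### 2.3 Attack Model and Privacy Goal

The attacker knows the hyperparameters and the other clients' data, and sees one shared model. We consider two releases:

- the last iterate $\phi^T$;
- the randomly stopped model $\phi^{\hat T}$, where $\hat T\ge1$ is an independent geometric variable with mean $T$ and is not revealed.

This attacker sees less than the server in [1]. Our lower bounds therefore also apply against the server, but our upper bounds do not.

## 3 Methodology

### 3.1 The Impact of SAM on Regression

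Client $i$ holds $(a_i,b_i)\in\mathbb R^d\times\mathbb R$ and has a regularized personal intercept:

$$F_i(\phi,h)=\tfrac12\big(\langle a_i,\phi\rangle+h-b_i\big)^2+\tfrac12h^2. \tag{3}$$

A deleted client holds $(0,0)$. Write $u_i=\langle a_i,\phi\rangle-b_i$. A head step with learning rate $1/2$ gives the optimal head $-u_i/2$, so

$$V_i(\phi)=\operatorname{clip}_C\Big(\eta a_i\big(\tfrac12u_i+q\|a_i\|\operatorname{sign}u_i\big)\Big). \tag{4}$$

Thus (2) is a Markov chain $\phi^{t+1}=\Psi(\phi^t)+\xi^t$. Neighboring datasets give maps with $\|\Psi-\Psi'\|\le C/N=\nu/\sigma$ everywhere.

Without SAM or clipping, $\Psi$ is an affine contraction and forgets old rounds. SAM adds a jump across one hyperplane per client. Many parallel hyperplanes approximate any monotone function of one linear form, with amplitude up to about $q$.

### 3.2 Thresholds Build a Counter

We arrange these jumps so that the shared model becomes a $d$-digit counter. The first coordinate accumulates the target client's contribution together with the noise. On overflow it carries into the second coordinate, and so on. Higher coordinates are rounded regularly, which removes their noise.

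Each coordinate has about $q/\nu$ distinguishable levels. Detecting the target takes about $\sigma^2$ rounds, by which time the running sum spans about $\sigma$ levels. The attack therefore works when $(q/\nu)^d\gtrsim\sigma$, that is, when $\sigma\lesssim(qN)^{d/(d+1)}$.

### 3.3 Few Shared Parameters Limit Memory

Conversely, Gaussian noise erases detail below scale $\nu$. A chain confined to a region of width $q$ behaves like a chain with about $(q/\nu)^d$ states. One client changes each transition probability by a relative amount of about $1/\sigma$. Lemma 2 then gives privacy at the same threshold.

## 4 Theoretical Analysis

**Assumption 1 (Parameters).** *The constants $C,\epsilon,\alpha>0$ and $\eta\in(0,1]$ are fixed, and $N$ is sufficiently large. The other parameters may depend on $N$, subject to*

$$0\le q\le1,\quad 1\le d\le\Lambda,\quad \sigma\ge1,\quad T\le N^\alpha,\quad N^{-\alpha}\le\delta\le\tfrac12.$$

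**Assumption 2 (Well-conditioned regression).** *The losses are (3), the head learning rate is $1/2$, and*

$$\|a_i\|\le1,\qquad |b_i|\le B:=\frac{\min\{1,C\}}{32d},\qquad \frac1N\sum_ia_ia_i^\top\succeq\frac{I}{4d}.$$

We write $\mathcal R_d$ for this class of datasets. The label bound keeps clipping inactive when $q=0$ and the noise is small. Assumption 1 applies throughout. A quantity is *negligible* if it is eventually smaller than every fixed negative power of $N$.

### 4.1 Lower Bounds

#### 4.1.1 Technical Challenges

Every update (4) is monotone along its own feature direction. Rounding a digit requires nearby points to separate, whereas a small monotone step draws them together. We obtain separation by making the model overshoot, so that it alternates between two small cubes.

A carry poses a second difficulty. In the alternating coordinates, resetting a digit is a downward jump, and only upward jumps are available. We therefore split a carry across the two cubes. The first round throws an overflowing digit far upward, and the second returns it to the correct value.

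#### 4.1.2 Leakage of the Last Iterate

**Theorem 1 (Lower bound).** *Suppose $\sigma\le\Lambda^{-7}(qN)^{d/(d+1)}$. There are neighbors in $\mathcal R_d$ and a randomized test, not depending on $t$, that identifies the dataset from $\phi^t$ with negligible error for every*

$$\sigma^2\Lambda^5\le t\le N^\alpha\Lambda^2.$$

**Theorem 2 (Exact constant).** *Suppose $\eta q\ge C$, $\delta\to0$, and $\Lambda\le T\le\Lambda^{-16}N^{2d/(d+1)}$. If $\phi^T$ is $(\epsilon,\delta)$-DP on $\mathcal R_d$, then*

$$\sigma^2\ge(2-o(1))\,T\log(1/\delta)/\epsilon^2.$$

Both theorems are proved in Appendix A.

**Remark 1 (Room for improvement).** Theorem 2 matches Lemma 1. In its range, (1) can be improved asymptotically by a factor of seven and no more. None of this gain comes from hiding intermediate models.

**Remark 2 (SAM is the cause).** With $q=0$, the choice $\sigma=\Lambda^2$ makes $\phi^T$ private on $\mathcal R_d$ (Appendix B). Clipping is not responsible either. If $\eta q\le C/2$, no update in the proof of Theorem 1 is clipped, except with negligible probability.

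**Remark 3 (Logarithmic dimension is enough).** For $d=\lfloor\log N\rfloor$, we have $(qN)^{2d/(d+1)}\ge(qN)^2/e^2$. For constant $q>0$, composition is then tight up to logarithms until $T\approx N^2$. At that point the noise per round is comparable to the clipping threshold.

### 4.2 Upper Bound

The next result assumes no convexity, smoothness or continuity.

**Theorem 3 (Amplification by low dimension).** *Fix $d$. Let $\Psi,\Psi':\mathbb R^d\to\mathbb R^d$ be measurable, with $\sup\|\Psi-\Psi'\|\le\nu/\sigma$, and run their noisy chains from $0$. Let $\Omega$ be a union of $k$ axis-parallel cubes of half-width $D$. Suppose that, except with negligible probability, the first $T\Lambda^2$ pre-noise points of each chain lie in $\Omega$. If*

$$\frac{8\Lambda M}{\epsilon}\le\sigma\le N,\qquad M=k\Big(\frac{2D\Lambda}{\nu}+5\Lambda^2\Big)^d,$$

*then the two laws of $\phi^{\hat T}$ are $(\epsilon,\delta)$-close.*

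*Proof.* We first pass to a finite chain and then apply Lemma 2.

*Step 1: a finite surrogate.* Put $\zeta=\nu/\Lambda$. Let $Z$ consist of the points of $\zeta\mathbb Z^d$ within sup-distance $2\nu\Lambda$ of $\Omega$, so that $|Z|\le M\le\epsilon N$. Write $\varphi_v$ for the density of $\mathcal N(0,vI)$. For every $m\in\mathbb R^d$, define a law on $Z$ by

$$\pi_m(z)\propto g_m(z)+e^{-\Lambda^2},\qquad g_m(z)=\zeta^d\varphi_{\nu^2/2}(z-m).$$

A surrogate step from $\phi$ draws $z\sim\pi_{\Psi(\phi)}$ and then draws the next iterate from $\mathcal N(z,\nu^2I/2)$.

Completing the square gives

$$\sum_{z\in\zeta\mathbb Z^d}g_m(z)\varphi_{\nu^2/2}(x-z)=\varphi_{\nu^2}(x-m)\sum_{z\in\zeta\mathbb Z^d}\zeta^d\varphi_{\nu^2/4}\Big(z-\frac{x+m}2\Big).$$

By Poisson summation, the last sum is $1+O(e^{-\pi^2\Lambda^2/2})$ uniformly. For $m\in\Omega$, restricting to $Z$ removes mass $O(e^{-\Lambda^2})$, and the added constant contributes at most $Me^{-\Lambda^2}$.

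A surrogate step is therefore within negligible total variation of a true step whenever the mean lies in $\Omega$. Also, $\Pr[\hat T>T\Lambda^2]$ is negligible. Coupling step by step shows that the true and surrogate outputs differ negligibly.

*Step 2: entrywise ratios.* Let $u=\|z-m\|/\nu$. Since $g_m(z)\le e^{-u^2}$,

$$\big\|\nabla_m\log\big(g_m(z)+e^{-\Lambda^2}\big)\big\|\le\frac{2u}{\nu}\min\{1,e^{\Lambda^2-u^2}\}\le\frac{2\Lambda}{\nu}.$$

After normalization, $\pi_{\Psi(\phi)}$ and $\pi_{\Psi'(\phi)}$ agree within factors $e^{\pm4\Lambda/\sigma}$ for every $\phi$.

*Step 3: stopping.* The surrogate's lattice points form a chain with initial law $\pi_{\Psi(0)}$ and matrix

$$Q(z,z')=\mathbb E_{\phi\sim\mathcal N(z,\nu^2I/2)}\,\pi_{\Psi(\phi)}(z').$$

Its law at time $\hat T$ is stationary for the positive matrix with entries

$$(1-1/T)\,Q(z,z')+\pi_{\Psi(0)}(z')/T.$$

By Step 2 and Lemma 2, the two stopped laws agree within factors $e^{\pm8M\Lambda/\sigma}$, and $8M\Lambda/\sigma\le\epsilon$. Adding the final Gaussian is post-processing. The coupling errors are absorbed by $\delta$. ∎

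**Corollary 1 (Arbitrary losses).** *Fix $d$. Suppose each clipped update is a fixed measurable function of the current shared model, and the server projects each iterate onto the unit ball. Then $\sigma=\Lambda^{2d+3}N^{d/(d+1)}$ makes $\phi^{\hat T}$ $(\epsilon,\delta)$-DP.*

*Proof.* Apply Theorem 3 to the iterates before projection, with $k=1$ and $D=1+C$. ∎

This covers heads of any size, provided they are refitted by a fixed deterministic rule with no memory of earlier rounds.

### 4.3 The Optimal Noise Level

Let $\sigma_*$ be the infimum of the multipliers $\sigma\ge1$ for which $\phi^{\hat T}$ is $(\epsilon,\delta)$-DP on $\mathcal R_d$. No projection is used here.

**Theorem 4 (Tight rate).** *For fixed $d$, let $H=\min\{T,(1+qN)^{2d/(d+1)}\}$. Then*

$$\Lambda^{-15}H\le\sigma_*^2\le\Lambda^{4d+6}H.$$

*Proof.* Suppose $1\le\sigma^2\le\Lambda^{-15}H$. Then Theorem 1 applies, and $\hat T$ lies in its time range with probability $1-o(1)$. The test succeeds with probability $1-o(1)$, which rules out DP.

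For the upper bound, set $\sigma^2=\Lambda^{4d+6}H$. If $H=T$, apply Lemma 1 to the first $T\Lambda^2$ rounds with $\delta/2$.

Otherwise $\sigma\le N/\Lambda^2$. Lemma 6 in Appendix B verifies the confinement hypothesis of Theorem 3 with $k=O(\Lambda)$ and $D=O(\Lambda(q+\nu))$. Hence

$$M=O\big(\Lambda^{2d+1}(1+qN/\sigma)^d\big)=O\big(\Lambda^{2d+1}(1+qN)^{d/(d+1)}\big)=O(\sigma/\Lambda^2),$$

and Theorem 3 applies. ∎

**Remark 4 (Regression is a worst case).** The runs in Theorem 1 stay in the unit ball except with negligible probability, so projection does not affect that theorem. For fixed $d$ and constant $q>0$, well-conditioned regression with SAM thus needs, up to logarithms, as much noise as any rule covered by Corollary 1.

## 5 Related Work

### 5.1 Privacy of a Single Released Model

Amplification by iteration was introduced by Feldman et al. [3]. Chourasia et al. [4] and Ye and Shokri [5] obtained convergent bounds for smooth strongly convex losses. Altschuler and Talwar [6] determined the tight bound for smooth convex losses on bounded domains.

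Later upper bounds relax convexity or smoothness [10], [11] and treat federated methods [12]. To our knowledge, none gains from low dimension as Theorem 3 does. Since (4) is a subgradient of a convex Lipschitz function, Theorem 1 also gives a lower bound for nonsmooth convex optimization.

### 5.2 SAM and Finite Memory

Shi et al. [13] introduced SAM into client-level private FL. Bartlett et al. [14] showed that SAM on quadratics typically approaches an oscillation of period two. Our construction uses such an oscillation as a clock.

The closest lower bound is due to Annamalai [15], from whom we take the idea of storing a running test statistic in digits that noise cannot disturb. That construction uses a specially designed nonconvex loss on an unbounded line, and it covers subsampling, which ours does not. Here the losses are ordinary convex quadratics, only the data are chosen, and the iterates remain bounded. The limited room for storage produces the exponent $2d/(d+1)$.

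The upper bound draws on finite-memory inference [9], [16]. Its lattice decomposition follows the Gaussian convolution technique of [17], and geometric stopping appears in private selection [18]. Our contribution is to combine these tools for noisy optimization and to show that SAM attains the resulting limit.

## 6 Conclusion

For fixed shared dimension and hidden geometric stopping, we determined the noise that DP²-FedSAM needs on well-conditioned regression, up to logarithms. SAM can raise it from polylogarithmic to polynomial in $N$, and the number of shared parameters sets the exponent.

These are worst-case results for full participation and one local step. The hard data depend on the hyperparameters, and we make no claim about typical datasets. Client sampling and a matching upper bound at a deterministic time remain open.

## Appendix A: Proofs of the Lower Bounds

### A.1 Notation

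Assume $1\le\sigma\le\Lambda^{-7}(qN)^{d/(d+1)}$. Define

$$\lambda=20\nu\Lambda,\qquad K=\Big\lfloor\frac{q}{\lambda\Lambda^4}\Big\rfloor,\qquad R=K\lambda,\qquad J=14R,\qquad c=100R.$$

Here $\lambda$ is the spacing of a digit and $K$ is the base. For large $N$,

$$R\le q\Lambda^{-4},\qquad K\ge\frac{qN}{\sigma\Lambda^6}\ge\Lambda(qN)^{1/(d+1)}\ge10,\qquad K^d\ge\sigma\Lambda^8. \tag{5}$$

We use the translated model $x=\phi+c\mathbf 1$ and the box $\mathcal X=[-200R,200R]^d$. For $j<d$, let $w_j$ be the unit vector along $Je_j+\lambda e_{j+1}$. Let $w_j^\perp$ be a unit vector orthogonal to it in the same coordinate plane.

A client with direction $w$, scale $\rho$ and threshold $\theta$ holds

$$a=\rho w,\qquad b=\rho\big(\theta-c\langle w,\mathbf 1\rangle\big).$$

Its residual is $\rho(\langle w,x\rangle-\theta)$. All clients other than the target are called *background* clients.

### A.2 Useful Lemmas

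**Lemma 3 (Realizing a field).** *Let*

$$U(x)=\sum_{j\le d}e_jf_j(x_j)+\sum_{j<d}w_j\,g_j(\langle w_j,x\rangle),$$

*where $f_j(u)-u/2$ is nondecreasing on $[-200R,200R]$, $g_j$ is nondecreasing on $\mathbb R$, and $|f_j|,|g_j|\le1000R$. There are $N-1$ background clients which, together with one deleted client, form a dataset in $\mathcal R_d$ and satisfy*

$$\Big\|\frac1N\sum_iV_i-U(x)\Big\|_\infty\le\frac{10}{N\Lambda^2} \tag{6}$$

*at every $x\in\mathcal X$ where the functions defining $U$ are continuous.*

*Proof.* We use two groups of clients.

*Conditioning clients.* For each $j$, take $2\lceil N/(8d)\rceil$ clients with direction $e_j$ and scale $1$. Give half of them threshold $300R$ and half threshold $-300R$. They provide the covariance bound. Their residual signs are constant on $\mathcal X$, so they contribute to coordinate $j$ an odd, $\frac14$-Lipschitz function of $x_j$, whether or not they are clipped.

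*Threshold clients.* Put $m=\lfloor N/(20d)\rfloor$. For each direction $w$ among the $e_j$, $w_j$ and $w_j^\perp$, take $3m$ clients of scale $1/\Lambda$:

- $m$ have thresholds $\theta_{w,k}\in[-300R,300R]$, chosen below, with mean $\bar\theta_w$;
- $m$ have threshold $600R$;
- $m$ have threshold $-600R-\bar\theta_w$.

Their updates have norm $o(1)$ and are not clipped. The thresholds sum to zero, and the sign terms of the last two sets cancel on $\mathcal X$. By (4), direction $w$ contributes

$$\frac{3m\eta}{2N\Lambda^2}\,ww^\top x+w\,\frac{\eta q}{N\Lambda^2}\sum_{k=1}^m\operatorname{sign}(\langle w,x\rangle-\theta_{w,k}). \tag{7}$$

The matrix $\sum_www^\top$ is diagonal, with entries at most $3$. The conditioning clients and the linear terms of (7) thus contribute $\sum_je_jL_j(x_j)$. Each $L_j$ is $\frac12$-Lipschitz, vanishes at zero, and does not depend on the $\theta_{w,k}$.

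The staircase in (7) has steps of size $2\eta q/(N\Lambda^2)$. Its extreme values are $\pm\eta qm/(N\Lambda^2)$, which exceed $1100R$ in magnitude by (5). It can therefore approximate any nondecreasing function bounded by $1100R$ to within one step at its continuity points in $(-300R,300R)$. To do so, place each threshold where the function crosses the corresponding level, or at the appropriate endpoint if there is no crossing.

Approximate $f_j-L_j$ (extended by constants) along $e_j$, $g_j$ along $w_j$, and zero along $w_j^\perp$. Each coordinate meets at most five directions, which gives (6).

We have used at most $7N/10+2d$ clients, and we give the rest the record $(0,0)$. All labels are $O(R)=o(B)$. ∎

We now define the counter. Set $e_{d+1}=0$, $v_{d+1}=0$ and $\kappa_0=0$. The carry from coordinate $j$ is

$$\kappa_j(v)=\begin{cases}1&\text{if }v_j+\lambda v_{j+1}/J>R,\\-1&\text{if }v_j+\lambda v_{j+1}/J<-R,\\0&\text{otherwise.}\end{cases}$$

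The first half of a counter step is

$$\Gamma_+(v)=v+\sum_{j=1}^d\kappa_j(v)\,(Je_j+\lambda e_{j+1}).$$

Let $[u]_1=u$. For $j\ge2$, let $[u]_j$ be the multiple of $\lambda$ nearest to $u$. The second half is $\Gamma_-(v)=(\gamma_j(v_j))_{j\le d}$, where

$$\gamma_j(\kappa J+u)=[u]_j-\kappa R\qquad(\kappa\in\{-1,0,1\},\ |u|\le2R).$$

We make one exception: $\gamma_d(\pm J+u)=\pm\frac32R$. This locks the top digit once it overflows.

On the two gaps in $[-16R,16R]$, define $\gamma_j$ by linear interpolation. Each gap has length $10R$, and the value drops by at most $5R$ across it. Hence $\gamma_j(u)+u/2$ is nondecreasing.

**Lemma 4 (The counter is realizable).** *Let $G\in\{1,2\}$ and $0\le\beta\le\nu$. There is a field $U$ as in Lemma 3 with*

$$x-U(x)=\begin{cases}-c\mathbf 1-G\,\Gamma_+(v)&\text{if }x=c\mathbf 1+v,\ \|v\|_\infty\le2R,\\ c\mathbf 1+\Gamma_-(v)-\beta e_1&\text{if }x=-c\mathbf 1-Gv,\ \|v\|_\infty\le16R.\end{cases}$$

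*Proof.* For $j<d$, set

$$w_j\,g_j(\langle w_j,x\rangle)=G\,\kappa_j(x-c\mathbf 1)\,(Je_j+\lambda e_{j+1}).$$

Then $g_j$ is nondecreasing, and $\kappa_j(x-c\mathbf 1)=-1$ on the second cube. The remainder of $U$ acts coordinatewise.

On the first cube, $x_j=c+v_j\in[98R,102R]$, and we need

$$f_j(x_j)=2c+(1+G)v_j+GJ\kappa_d(v)\mathbb 1_{j=d}\in[166R,234R].$$

On the second, $x_j=-c-Gv_j\in[-132R,-68R]$, and we need

$$f_j(x_j)=-2c-Gv_j-\gamma_j(v_j)+\beta\mathbb 1_{j=1}+G(J\mathbb 1_{j<d}+\lambda\mathbb 1_{j>1})\in[-235R,-134R].$$

On each interval, $f_j(x_j)-x_j/2$ is nondecreasing. It is negative on the left interval and positive on the right one. It therefore extends monotonically to $[-200R,200R]$ within the required bound. ∎

Use the background clients given by Lemmas 3 and 4, with or without a target client. Define $v^t$ by $x^t=c\mathbf 1+v^t$ for even $t$, and by $x^t=-c\mathbf 1-Gv^t$ for odd $t$. Thus $v^0=0$. Put

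$$y^t=x^{t+1}-\big(x^t-U(x^t)\big),\qquad S(v)=\sum_{j=1}^dK^{j-1}[v_j]_j.$$

The input $y^t$ is the sum of the noise, the target's contribution and the error in (6).

Let $Z_n=\sum_{k<n}(\xi_1^{2k+1}-\xi_1^{2k}/G)$. Let $\mathcal E$ be the event that, throughout the first $N^\alpha\Lambda^2+2$ rounds,

$$\|\xi^t\|_\infty\le\nu\Lambda\qquad\text{and}\qquad|Z_n|\le2\nu\Lambda\sqrt n.$$

Its complement has negligible probability by Gaussian tails and a union bound. We say that the counter *locks* at the first even time with $|v_d^t|>R$.

**Lemma 5 (The counter works).** *Almost surely on $\mathcal E$, the following hold within these rounds.*

1. *For even $t$ before the locking time, $S(v^{t+2})-S(v^t)=y_1^{t+1}-y_1^t/G-\beta$.*
2. *At the locking time, $|S|\ge\nu\sigma\Lambda^9$. The sign of $S$ is the same at all later even times.*

*Proof.* The functions defining $U$ are continuous at $x^0$, and later iterates have densities. Hence (6) applies almost surely while $x^t\in\mathcal X$. It gives $\|y^t\|_\infty\le\nu\Lambda+2\nu\le\lambda/10$. While the iterates lie in the two cubes, for even $t$,

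$$v^{t+1}=\Gamma_+(v^t)-y^t/G,\qquad v^{t+2}=\Gamma_-(v^{t+1})-\beta e_1+y^{t+1}.$$

We show by induction that at even times

$$|v_j|\le R+2\lambda,\qquad |v_j-[v_j]_j|\le\lambda/10, \tag{8}$$

except that after locking, $v_d$ is within $\lambda/5$ of $\pm\frac32R$.

Write $\kappa_j=\kappa_j(v^t)$. Then $v_j^{t+1}=\kappa_jJ+u_j$, where

$$u_j=v_j^t+\lambda\kappa_{j-1}-y_j^t/G,\qquad |u_j|\le2R.$$

In particular, $x^{t+1}$ lies in the second cube. If $\kappa_d\ne0$, then $v_d^{t+2}$ is within $\lambda/5$ of $\frac32R\kappa_d$, as claimed. In every other case,

$$v_1^{t+2}=v_1^t-R\kappa_1+y_1^{t+1}-y_1^t/G-\beta,$$

$$v_j^{t+2}=[v_j^t]_j-R\kappa_j+\lambda\kappa_{j-1}+y_j^{t+1}\qquad(j\ge2).$$

Since $\lambda|v_{j+1}^t|/J\le\lambda/7$, we have $|v_j^t-R\kappa_j|\le R+\lambda/7$. These formulas therefore preserve (8).

The carries cancel in $S$ because $RK^{j-1}=\lambda K^j$. This proves the first claim.

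The coordinates below $d$ contribute at most $4\lambda K^{d-1}$ to $|S|$. Whenever $|v_d|>R$, the top coordinate contributes at least $\lambda K^d$. Then $S$ has the sign of $v_d$, and $|S|\ge\lambda K^d/2\ge\nu\sigma\Lambda^9$ by (5). This proves the second claim. ∎

### A.3 Detailed Proofs

The attacker reads the parity of the round from the sign of $x_1$. At an odd round, it simulates one more round with the background clients and fresh noise. This omits just one contribution of the target, and Lemma 5 still applies. It can then evaluate $S$ at an even time $2n$.

**Proof of Theorem 1.** Give the target the record $(e_1,B)$, and set

$$G=2,\qquad s=\frac1N\min\Big\{C,\frac{\eta B}2+\eta q\Big\},\qquad\beta=\frac s4.$$

Both datasets lie in $\mathcal R_d$. Since $|\phi_1|=O(R)=o(B)$, the target adds $(1+o(1))s$ to $y_1^t$ in each round. Also $s\ge\eta B/(2N)$, so the error in (6) is $o(s)$, and $\nu/s=O(\sigma\Lambda)$.

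By Lemma 5, up to and including the locking time,

$$S(v^{2n})=\pm(1+o(1))\frac{ns}4+Z_n+O(s).$$

The sign is $+$ when the target is present and $-$ when it is deleted. The last term accounts for a simulated round.

On $\mathcal E$, any excursion of $S$ in the wrong direction has size at most

$$\max_n\Big(2\nu\Lambda\sqrt n-\frac{ns}5\Big)+O(s)\le\frac{5\nu^2\Lambda^2}s+O(s)=O(\nu\sigma\Lambda^3).$$

The counter therefore cannot lock with the wrong sign. If it has not locked, the drift dominates once $n$ exceeds a threshold of order $\nu^2\Lambda^2/s^2=O(\sigma^2\Lambda^4)$. Hence the sign of $S$ identifies the dataset for every $t\ge\sigma^2\Lambda^5$ in the stated range. ∎

**Proof of Theorem 2.** Suppose $\sigma^2\le(2-\chi)T\log(1/\delta)/\epsilon^2$ for a fixed $\chi\in(0,2)$. Since $q\ge C/\eta$ and $\sigma^2=O(T\Lambda)$, the hypothesis of Section A.1 holds. If $\sigma^2\le T\Lambda^{-5}$, Theorem 1 rules out DP, so assume otherwise.

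Take $G=1$ and $\beta=0$, and give the target the record $(e_1,-c)$. Its residual is $x_1$, so it adds exactly $-(C/N)\operatorname{sign}x_1^t$ to $y_1^t$. This increases $S$ by $C/N=\nu/\sigma$ in rounds of either parity.

On $\mathcal E$, we have $|S|=O(T\nu/\sigma+\nu\Lambda\sqrt T)=O(\nu\sigma\Lambda^5)$, so the counter does not lock. With $n=\lceil T/2\rceil$ and $\mu=\sqrt T/\sigma$,

$$\frac{S(v^{2n})}{\nu\sqrt{2n}}=W+\mu\,\mathbb 1_{\text{target present}}+o(\mu).$$

Here $W=Z_n/(\nu\sqrt{2n})$ is standard normal, and the error bound is deterministic on $\mathcal E$.

Let $\bar\Phi$ be the standard normal tail, and choose $z$ with $\bar\Phi(z)=\delta\log(1/\delta)$. Then $z\sim\sqrt{2\log(1/\delta)}$, so $\mu z\ge\epsilon'$ for some fixed $\epsilon'>\epsilon$.

Threshold the statistic at $z$ plus its error bound. Up to negligible terms, the resulting event has probability at most $\bar\Phi(z)$ without the target. With the target, its probability is at least

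$$\bar\Phi\big(z-(1-o(1))\mu\big)\ge(e^{\epsilon'}-o(1))\,\bar\Phi(z).$$

Since $\delta=o(\bar\Phi(z))$, this violates $(\epsilon,\delta)$-DP. ∎

## Appendix B: Confinement of the Regression Iterates

**Lemma 6.** *Fix $d$ and let $\sigma\le N/\Lambda^2$. Any neighbors in $\mathcal R_d$ satisfy the confinement hypothesis of Theorem 3 with $k=O(\Lambda)$ and $D=O(\Lambda(q+\nu))$.*

*Proof.* Except with negligible probability, every noise vector in the first $T\Lambda^2$ rounds has norm at most $\sqrt d\,\nu\Lambda=o(1)$. We work on this event.

*Case 1: $q\le1/\Lambda$.* Let $\bar\phi^t$ be the noiseless, unclipped trajectory of the first dataset with $q=0$. Its update is affine, with Lipschitz constant at most $1-\eta/(8d)$. Hence $\|\bar\phi^t\|\le4dB\le C/8$, and $\bar\phi^t$ is within $1/N$ of its limit after $O(\Lambda)$ rounds.

No update is clipped while $\|\phi\|\le C/2$. On that ball, both datasets' maps differ from the affine map by at most $q+C/N$. By induction, both runs satisfy

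$$\|\phi^t-\bar\phi^t\|\le\frac{8d}{\eta}\Big(q+\frac CN+\sqrt d\,\nu\Lambda\Big)=o(1), \tag{9}$$

and so remain in the ball. Their pre-noise points are covered by $O(\Lambda)$ cubes of half-width $O(q+\nu\Lambda)$.

*Case 2: $q>1/\Lambda$.* Let $\|\phi\|\ge4C/\eta$ and $z_i=\langle a_i,\phi\rangle$. If $|z_i|\ge2$, the residual has the sign of $z_i$ and magnitude at least $|z_i|/2$. By (4),

$$\langle\phi,V_i\rangle\ge\min\{\eta z_i^2/4,\ C|z_i|\}\ge Cz_i^2/\|\phi\|.$$

If $|z_i|<2$, then $|\langle\phi,V_i\rangle|\le5$ and $Cz_i^2/\|\phi\|\le1$. Averaging over clients gives

$$\frac1N\sum_i\langle\phi,V_i\rangle\ge\frac{C\|\phi\|}{4d}-6,\qquad\text{so}\qquad\|\Psi(\phi)\|^2\le\|\phi\|^2-\frac{C\|\phi\|}{2d}+12+C^2.$$

Outside a ball of constant radius, $\Psi$ thus reduces the norm by at least $C/(8d)$, which exceeds the noise. Inside that ball, one round moves the iterate by at most $C+o(1)$. One cube of half-width $O(1)=O(q\Lambda)$ therefore suffices for both datasets. ∎

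**Proof of the claim for $q=0$ in Remark 2.** With $q=0$ and $\sigma=\Lambda^2$, the bound (9) is $o(1)$ for every $d\le\Lambda$. Drive both runs with the same noise until the last round. Except with negligible probability, contraction keeps their final pre-noise points within $8dC/(\eta N)$ of each other. Apply Lemma 1 to the last Gaussian alone, with this sensitivity. It requires only $\sigma^2$ of order $d^2\Lambda\le\Lambda^3$, so $\sigma^2=\Lambda^4$ suffices. ∎
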